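# Lower Bounds for Classification with the Truncated Linear Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric labeling problem we label a set of objects, paying an assignment cost for each object and a separation cost for each related pair. For the truncated linear metric $d(i,j)=\min\{M,|i-j|\}$, Gupta and Tardos gave a 4-approximation algorithm. Their proof bounds the cost of the output by the assignment cost of any competing labeling plus 4 times its separation cost. Chekuri, Khanna, Naor and Zosin lowered the 4 to $2+\sqrt2$. The best published lower bound we know of is 2, inherited from the uniform metric.

We show that in a guarantee of this form the coefficient of the separation cost cannot be smaller than $3-1/(2M-1)$. We also construct an explicit example showing that the ordinary approximation ratio cannot be smaller than $(12M-4)/(5M-1)$. Both bounds exceed 2 for every $M\ge2$, and they tend to $3$ and $12/5$ respectively. They hold unconditionally as gaps for the earthmover linear program, and for all polynomial-time algorithms if the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$.

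## 1 Introduction

The truncated linear metric looks like a line at short range and like the uniform metric at long range. Labeling with the line metric can be solved exactly, and labeling with the uniform metric has a 2-approximation [12]. Gupta and Tardos [6] combined techniques for these two cases to get a 4-approximation, and one might hope that a better combination would reach 2. In this paper we show that the mixture is harder than either of its parts.

**The Labeling Problem and its Guarantees.** An instance consists of a set $P$ of objects, labels $L=\{1,\dots,l\}$, assignment costs $c(p,i)\ge0$, and a graph on $P$ with edge weights $w_e\ge0$. Parallel edges are allowed. Throughout, $d(i,j)=\min\{M,|i-j|\}$ for a positive integer $M$. A labeling $f:P\to L$ has cost $Q(f)=A(f)+S(f)$, where
$$A(f)=\sum_{p}c(p,f(p)),\qquad S(f)=\sum_{e=\{p,q\}}w_e\,d(f(p),f(q)).$$

As in facility location [7], we say that an algorithm has a *$(\gamma,\beta)$-guarantee* if its output $f$ always satisfies
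$$Q(f)\le\gamma A(g)+\beta S(g)\qquad\text{for every labeling } g.$$
An $\alpha$-approximation is the same as an $(\alpha,\alpha)$-guarantee. The analysis in [6] never uses the optimality of the competing labeling, so it gives a $(1,4)$-guarantee.

The case $\gamma=1$ is the natural one for Markov Random Fields. There the assignment costs of an object are negative log-likelihoods, determined only up to an additive constant, and a $(1,\beta)$-guarantee does not depend on that constant.

**The Earthmover Relaxation.** For distributions $\mu,\nu$ on $L$, let $W(\mu,\nu)$ be the least value of $\mathbf E\,d(i,j)$ over couplings of $i\sim\mu$ and $j\sim\nu$. A *fractional labeling* $x$ gives each object a distribution $x_p$, and we set
$$A(x)=\sum_{p,i}c(p,i)\,x_p(i),\qquad S(x)=\sum_{e=\{p,q\}}w_e\,W(x_p,x_q).$$
Minimizing $A(x)+S(x)$ is the linear program of Chekuri et al. [2]. A *$(\gamma,\beta)$-gap instance* is an instance together with a fractional labeling $x$, both rational, such that
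$$\gamma A(x)+\beta S(x)<\min_f Q(f).$$

**Previous Results.** Chekuri et al. [2] round a fractional labeling so that each object keeps its distribution and each edge is stretched by at most $2+\sqrt2$ in expectation. Applied to the minimizer of $A(x)+(2+\sqrt2)S(x)$, this gives a $(1,2+\sqrt2)$-guarantee in expectation. Kumar, Veksler and Torr [14] reach the same constant by local search with longer intervals than those of [6]. Kumar [13] matches the bounds of such moves with those of the corresponding roundings. A recent account [3] still lists $2+\sqrt2$ as the best ratio.

Labels spaced $M$ apart form a uniform metric, for which the integrality gap tends to 2 [12]. The same constant governs simultaneous couplings under the uniform metric [1, 16]. Manokaran, Naor, Raghavendra and Schwartz [17] convert earthmover gaps into hardness under Khot's Unique Games Conjecture [10], which rules out ratios below 2. The much larger lower bounds for general metrics [4, 9] do not apply here. A proof of the conjecture was recently announced [19], but we keep it as an explicit hypothesis.

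**Our Results.** Fix any $M\ge1$. We prove the following.

- For every $\beta<3-\frac1{2M-1}$ there is a $(\gamma,\beta)$-gap instance for some $\gamma>1$ (Theorem 3.5).
- For every $\beta<\frac{12M-4}{5M-1}$ there is an explicit instance that is a $(\gamma,\beta)$-gap instance for all $\gamma$ at once (Theorem 4.3).
- If the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm has any of these guarantees, even when the number of labels is a sufficiently large constant (Theorem 5.2).

The first is our main result. It places the best constant that can replace the 4 in the guarantee of Gupta and Tardos, for all $M$, between $3$ and $2+\sqrt2$. Already for $M=2$ it gives $8/3$. It does not give a lower bound of 3 on the ordinary approximation ratio, for which we prove only $12/5$. We do not claim that either bound is tight.

The main proof views a rounding as a random coloring of the simplex, as Karger et al. [8] did for multiway cut. We show that a coloring of bounded stretch has a small cell on which it rarely uses more than two colors. This step uses the coarse differentiation method of Eskin, Fisher and Whyte [5], which Lee and Raghavendra [15] applied to cuts. We then exhibit an inequality that holds for all two-colorings of the cell, but is violated by the marginals that a rounding must reproduce.

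## 2 Local optima and interval moves

We begin with a simple example for the local search itself, in the spirit of the tightness results of [13]. It is not needed later, but it introduces the graph used in Section 3.

Suppose that all objects currently have label 1, and consider the flow network of [6] for an interval $\{i+1,\dots,j\}$. Per unit of weight, a cut charges $|k-k'|$ to an edge whose ends move to labels $k$ and $k'$. It charges $d(1,i+1)+k-i-1$ if one end moves to $k$ and the other stays. The network makes sense for intervals of any length.

**Theorem 2.1** *With intervals of at most $M$ labels, the cost of a local optimum can exceed the optimal cost by any factor below $4-2/M$. If intervals of all lengths are tried, the same holds for any factor below $2-\frac1{2M}+\sqrt{2-2/M}$, a bound that tends to $2+\sqrt2$.*

**Proof:** Take objects $1,\dots,n$ with $n$ large. Object $k$ pays $0$ for label $M+k$, pays $a$ for label 1, and pays a prohibitive amount otherwise. Join the objects in a cycle of weight 1, and add a complete graph with weights $\omega/n$. The constant labeling 1 costs $an$, and the optimum is at most $n(1+\omega M/2)+M$.

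Consider a cut that moves $m\ge1$ objects, the least being $k_0$. Give a moved object $k$ the height $k-k_0$, and all other objects the height $-M$. By the triangle inequality, each edge is charged at least its weight times the difference of the heights. Thus the cycle is charged at least $2(M+m-1)$ if $m<n$, and the complete graph at least
$$\frac\omega n\left[(n-m)\,m\Big(M+\frac{m-1}2\Big)+\frac{m(m^2-1)}6\right].$$
If the total always exceeds $am$, the minimum cut moves nothing.

For $\omega=0$ and $m\le M$, this holds whenever $a<4-2/M$. For the second claim take $\omega=2/M$. If $m>\sqrt n$, the charge per moved object is at least $(m-1)/(3M)$, which grows with $n$. Otherwise it is at least $1-1/\sqrt n$ times
$$4+\frac{2(M-1)}m+\frac{m-1}M\ \ge\ 4-\frac1M+2\sqrt{2-2/M}.$$
The optimum is at most $2n+M$, and the claim follows. ■

The network overestimates the cost of some moves, and so may miss the best one. The argument of [6] shows what finding the best move would achieve.

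**Fact 2.2** *If no relabeling of a set of objects into an interval of at most $M$ labels improves $f$, then $Q(f)\le A(g)+(3-1/M)S(g)$ for every $g$.*

**Proof:** Cut $L$ into intervals of $M$ labels at a random offset. For each interval, consider giving their $g$-labels to the objects whose $g$-labels lie in it. None of these moves improves $f$, and every term of $Q(f)$ is replaced in at least one of them.

An edge whose $g$-labels are at distance $t$ is split with probability $t/M$. Its new costs total at most $2Mw_e$ if it is split, and $tw_e$ if it is not. The expectation is at most $t(3-t/M)w_e\le(3-1/M)\,tw_e$. ■

For $M\ge2$ we have $3-1/M<3-1/(2M-1)$. Under our complexity assumptions, then, no polynomial-time method matches the guarantee of these exact moves.

## 3 The lower bound of three

Let $\Delta_N$ be the set of nonnegative integer vectors indexed by $L$ whose coordinates sum to $N$. A *rounding of stretch $\beta$* is a random map $\varphi:\Delta_N\to L$ such that for all $y,y'\in\Delta_N$ and $i\in L$,
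$$\Pr[\varphi(y)=i]=\frac{y_i}N,\qquad \mathbf E\,d(\varphi(y),\varphi(y'))\le\beta\,W\Big(\frac yN,\frac{y'}N\Big).\tag{3.1}$$
Distinct labels are at distance between 1 and $M$. So for $\beta\le3$ we have
$$\Pr[\varphi(y)\ne\varphi(y')]\le\frac{3M}{2N}\,\|y-y'\|_1.\tag{3.2}$$

Write $e_u$ for the unit vector of label $u$. For $h\ge1$ and $z\in\Delta_{N-h}$, the points $z+he_u$ with $u\in L$ form a *cell of size $h$*. The *pattern* of $\varphi$ on this cell is the map $g:L\to L$ given by $g(u)=\varphi(z+he_u)$.

### 3.1 Finding a cell with two labels

By (3.2), the pattern on a cell of size $h$ is non-constant with probability $O(h/N)$, for fixed $l$ and $M$. We want a cell on which three labels are much rarer than that.

A *progression* is a sequence of four points $y,\,y+s,\,y+2s,\,y+3s$, and $s$ is its *step*. A coloring *breaks* the progression if the color changes on at least two of the three consecutive pairs. If the first two points of an unbroken progression have different colors, then the last three have the same color.

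Let $\mathcal P$ consist of the following four progressions in $\{-4,\dots,4\}^2$, and their images under exchanging the coordinates:

1. $(0,0),\ (0,1),\ (0,2),\ (0,3)$;
2. $(1,1),\ (0,1),\ (-1,1),\ (-2,1)$;
3. $(-1,1),\ (0,0),\ (1,-1),\ (2,-2)$;
4. $(0,2),\ (1,0),\ (2,-2),\ (3,-4)$.

**Lemma 3.1** *A coloring of $\{-4,\dots,4\}^2$ that gives distinct colors to $(0,0)$, $(1,0)$ and $(0,1)$ breaks some progression in $\mathcal P$.*

**Proof:** Call the three colors $i,j,k$ respectively, and suppose that nothing is broken. The point $(1,1)$ cannot have both colors $j$ and $k$, so by symmetry we may assume that its color is not $k$. Progressions 1 and 2 then give color $k$ to $(0,2)$ and $(-1,1)$. Now progression 3 gives $(2,-2)$ the color $i$, while progression 4 gives it the color $j$, a contradiction. ■

**Lemma 3.2** *For all $l$, $M$ and $\eta>0$ there is an $N$ with the following property. Every rounding of stretch at most 3 on $\Delta_N$ has a cell, of some size $h$, on which the pattern takes three or more values with probability at most $\eta h/N$.*

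**Proof:** Fix an integer vector $s$ with coordinate sum zero and $\|s\|_1\le4$. Let $a_k$ be the expected number of pairs $y,\ y+3^ks$ in $\Delta_N$ that get different labels. Let $b_k(s)$ be the expected number of broken progressions in $\Delta_N$ with step $3^ks$.

If the ends of a progression lie in $\Delta_N$, so do its middle points. The number of changes along it is at least
$$\mathbf 1[\text{its ends differ}]+\mathbf 1[\text{it is broken}].$$
Each pair counted by $a_k$ is consecutive in at most three progressions with step $3^ks$. Hence $a_{k+1}+b_k(s)\le3a_k$. Dividing by $3^k$, summing, and using (3.2), we get
$$\sum_{k\ge0}3^{-k}b_k(s)\le3a_0\le\frac{18M|\Delta_N|}N.\tag{3.3}$$

For each ordered triple $(u,u',u'')$ of distinct labels, consider the linear map
$$(t,t')\mapsto t(e_{u'}-e_u)+t'(e_{u''}-e_u).$$
It sends the step of each progression in $\mathcal P$ to a vector $s$ of the kind above. Let $B_k$ be the sum of $b_k(s)$ over all triples and all eight progressions. Put $T=\lceil288Ml^3/\eta\rceil$. By (3.3) there is a $k<T$ such that, with $h=3^k$,
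$$B_k\le\frac{8l^3\cdot18M}{T}\cdot\frac{h|\Delta_N|}N\le\frac{\eta h}N\cdot\frac{|\Delta_N|}2.$$

Call a cell of size $h$ *deep* if all coordinates of its vector $z$ are at least $8h$. There are $|\Delta_{N-h-8hl}|$ deep cells. Since $h<3^T$, this is at least $|\Delta_N|/2$ once $N$ is large in terms of $l$ and $T$.

Suppose that the pattern on a deep cell has distinct values at $u,u',u''$. Color $(t,t')\in\{-4,\dots,4\}^2$ with the label of
$$z+he_u+ht(e_{u'}-e_u)+ht'(e_{u''}-e_u),$$
which lies in $\Delta_N$ because the cell is deep. Lemma 3.1 gives a broken progression of the kind counted by $B_k$. For a fixed triple and a fixed member of $\mathcal P$, different cells give different progressions. So the expected number of deep cells with three or more values is at most $B_k$, and averaging over the deep cells proves the lemma. ■

### 3.2 An inequality for two labels

Assume that $l>4M$. We define a graph $H$ on the vertex set $L$, again made of a cycle and a complete graph. The cycle $1,2,\dots,l,1$ has weight $M^2/2$ on each edge, and the complete graph has weight $(M-1)/(l-4M)$ on each edge. For $g:L\to L$, let $S_H(g)$ be the separation cost of $g$ on $H$.

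Let $\rho(u,i)=\min\{|u-i|,\ l-|u-i|\}$ be the distance around the cycle. Define a *reward* for giving label $i$ to vertex $u$ by
$$\psi(u,i)=M^2\cdot\mathbf 1[u=i]+(M-1)\max\{0,\ 2M-\rho(u,i)\}.$$
The largest reward is $\psi_0=\psi(u,u)=3M^2-2M$. The sum $\Psi=\sum_u\psi(u,i)=M^2+4M^2(M-1)$ depends on neither $i$ nor $l$.

**Lemma 3.3** *If $g:L\to L$ takes at most two values, then*
$$\sum_u\psi(u,g(u))-\Psi\le S_H(g).\tag{3.4}$$

**Proof:** If $g$ is constant, both sides are zero. Otherwise $g$ equals $i$ on a set $U$ and $j$ elsewhere, where $1\le|U|\le l/2$. Let $m=\min\{|U|,4M\}$ and $\kappa=M^2+(M-1)m$. At least two cycle edges leave $U$, and so do $|U|(l-|U|)\ge m(l-m)\ge m(l-4M)$ edges of the complete graph. Hence $S_H(g)\ge\kappa\,d(i,j)$.

Put $F(k)=\sum_{u\in U}\psi(u,k)$, so that the left side of (3.4) is $F(i)-F(j)$. It suffices to show that
$$|F(k+1)-F(k)|\le\kappa\qquad\text{and}\qquad0\le F(k)\le M\kappa,$$
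since together these give $F(i)-F(j)\le\kappa\min\{|i-j|,M\}$.

When $k$ increases by one, the contribution of the first term of $\psi$ to $F$ changes by at most $M^2$. The second term changes for at most $4M$ vertices $u$, at most $m$ of which are in $U$, and by at most $M-1$ for each. This proves the first bound.

For the second, at most $m$ vertices of $U$ have $\rho(u,k)<2M$. For each of them we use $2M-\rho\le M+\max\{0,M-\rho\}$. Since $\sum_{u\in L}\max\{0,M-\rho(u,k)\}=M^2$, we get
$$F(k)\le M^2+(M-1)(Mm+M^2)=M\kappa.\qquad■$$

### 3.3 The analysis

**Theorem 3.4** *For every $M\ge1$ and $\beta<3-1/(2M-1)$, there are $l$ and $N$ such that $\Delta_N$ has no rounding of stretch $\beta$.*

**Proof:** We may assume that $\beta>0$. Let $l>4M$, and take $N$ from Lemma 3.2 with $\eta=1/l$. Suppose that a rounding exists, and let $g$ be its random pattern on the cell $\{z+he_u\}$ given by that lemma.

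By (3.1), $\Pr[g(u)=i]=(z_i+h\mathbf 1[u=i])/N$. The coordinates of $z$ sum to $N-h$, so
$$\mathbf E\Big[\sum_u\psi(u,g(u))-\Psi\Big]=\frac{(N-h)\Psi+hl\psi_0}N-\Psi=\frac hN\,(l\psi_0-\Psi).$$
The distributions at the corners $u$ and $u'$ of the cell differ by moving mass $h/N$ from $u$ to $u'$. Hence (3.1) also gives
$$\mathbf E\,S_H(g)\le\beta\,\frac hN\,S_H(\mathrm{id}),$$
where $\mathrm{id}$ is the identity map on $L$.

Inequality (3.4) fails with probability at most $h/(lN)$, and never by more than $l\psi_0$. Taking expectations and dividing by $h/N$, we obtain
$$l\psi_0-\Psi\le\beta\,S_H(\mathrm{id})+\psi_0.\tag{3.5}$$
On the other hand,
$$S_H(\mathrm{id})\le\frac{M^2}2(l-1+M)+\frac{M(M-1)}{l-4M}\binom l2=l\Big(M^2-\frac M2\Big)+O(1),$$
where the constant depends only on $M$. Since
$$\frac{\psi_0}{M^2-M/2}=\frac{6M-4}{2M-1}=3-\frac1{2M-1}>\beta,$$
inequality (3.5) is false for large $l$. ■

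Duality now turns this into an instance.

**Theorem 3.5** *For every $M\ge1$ and $\beta<3-1/(2M-1)$, there is a $(\gamma,\beta)$-gap instance for some $\gamma>1$.*

**Proof:** Take $l$ and $N$ from Theorem 3.4. The objects are the points $y\in\Delta_N$, and $x_y=y/N$. To each labeling $f$ associate a vector with two blocks of coordinates: the indicators $\mathbf 1[f(y)=i]$, and the distances $d(f(y),f(y'))$. Let $\mathcal K$ be the convex hull of these vectors. Let $\mathcal K'$ be the set of vectors whose first block equals $(y_i/N)$ and whose second block is coordinatewise at most $(\beta W(x_y,x_{y'}))$.

A common point of $\mathcal K$ and $\mathcal K'$ would give a rounding of stretch $\beta$, so they are disjoint. Hence some linear function has a minimum on $\mathcal K$ strictly above its supremum on $\mathcal K'$. Call its coefficients $c(y,i)$ and $w_{\{y,y'\}}$. The supremum is finite, so $w\ge0$, and the separation reads
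$$A(x)+\beta S(x)<\min_fQ(f).$$
Adding a constant to all the $c(y,i)$ changes both sides equally, so we may take $c\ge0$. The strict inequality survives a small perturbation to rational data, and then the replacement of $A(x)$ by $\gamma A(x)$ for some $\gamma>1$. ■

## 4 The ordinary approximation ratio

An ordinary approximation algorithm may distort the marginals, so Section 3 does not apply to it. We now give an example in which each label is either free or forbidden for each object, so that slack in the assignment costs is of no use.

We start from the gap example for the uniform metric [12], a clique in which each object is forbidden a different label. Its cheapest labelings give all objects but one the same label. We replace the labels by combs that slide along the line, so that labeling many cliques in this cheap way has a price of its own.

### 4.1 The construction

Fix integers $n\ge1$ and $K\ge2$, and let $l=K(2n+1)M$. For $0\le b<K$ and $0\le j<2nM$, write $(b,j)$ for the label $1+b(2n+1)M+j$, and say that it lies in *block* $b$. Labels in different blocks are at distance $M$. For a residue $t$ modulo $2M$, the *comb* $C(b,t)$ consists of the $n$ labels $(b,j)$ with $j\equiv t\pmod{2M}$.

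For each $\tau\in\{0,\dots,M-1\}^K$, let $\mathcal F_\tau$ be the family of $2K$ disjoint combs
$$C(b,\tau_b),\quad C(b,\tau_b+M)\qquad(0\le b<K).$$
Any two distinct labels in the union of $\mathcal F_\tau$ are at distance $M$.

Put $\lambda=3-1/M$. There is an object $(\tau,C)$ for each $\tau$ and each $C\in\mathcal F_\tau$. Its *allowed* labels are those in the combs of $\mathcal F_\tau$ other than $C$. They cost zero, and every other label costs $2\lambda M^K$. The edges are of two kinds.

- *Clique edges.* For each $\tau$, join every two of the $2K$ objects $(\tau,C)$ by an edge of weight $\omega=\lambda/((2K-2)M)$.
- *Cycle edges.* Join $(\tau,C(b,t))$ to its *successor* $(\tau',C(b,t+1))$ by an edge of weight 1. Here $\tau'_b=(t+1)\bmod M$, and $\tau'$ agrees with $\tau$ elsewhere.

The cycle edges form disjoint cycles of length $2M$ (pairs of parallel edges if $M=1$). Each cycle belongs to one block $b$ and meets exactly $M$ cliques. Within block $b$, the object $(\tau,C(b,t))$ is allowed only the comb $C(b,t+M)$.

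### 4.2 The analysis

Let $x$ give each object the uniform distribution on its allowed labels. Then $A(x)=0$.

**Lemma 4.1** *The fractional labeling satisfies*
$$S(x)\le M^K\left[\frac{2K}{2K-1}\Big(1+\frac Mn\Big)+\frac{\lambda K}{2K-2}\right].$$

**Proof:** Along a cycle edge one comb changes. We move each of its labels up by one, except that the last label of the block, if present, goes to the first. Thus $W\le(n+M)/((2K-1)n)$ on each of the $2KM^K$ cycle edges.

Along a clique edge one comb out of $2K-1$ is exchanged for another, so $W\le M/(2K-1)$. There are $K(2K-1)M^K$ such edges, each of weight $\omega$. ■

**Lemma 4.2** *Every labeling costs at least $2\lambda M^K$.*

**Proof:** We may assume that only allowed labels are used. In a given clique, let $r$ be the number of objects that do not have its most frequent label. No label is allowed for the whole clique, so $r\ge1$.

If $r\ge2$, at least $2(2K-2)$ pairs get different labels. For $r\le2K-2$ this follows from $r(2K-r)\ge2(2K-2)$, and for $r=2K-1$ all $K(2K-1)$ pairs differ. Each such pair costs $\omega M$, so the clique costs at least $2\lambda$.

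If $r=1$, call the clique *cheap*. It costs $(2K-1)\omega M\ge\lambda$. There are $M^K$ cliques, so it remains to find a further $\lambda$ on the cycle edges for each cheap one.

Say that an object $(\tau,C(b,t))$ is *at home* if its label lies in block $b$. Suppose that the most frequent label of a cheap clique $\tau$ lies in $C(b,t)$. The one exception must be $(\tau,C(b,t))$. Hence $(\tau,C(b,t+M))$ has this label and is at home. Call it the *witness* of the clique.

Consider a cycle with $m\ge1$ witnesses. Since it meets $M$ cliques, $m\le M$. We claim that it costs at least $m+2M-1$. Note that an object at home never has the same label as its successor.

- Suppose that some object of the cycle is not at home. The edges from objects at home to their successors number at least $m$, and each costs at least 1. One of them leads to an object that is not at home, and costs $M$. A further edge leads from an object that is not at home to one that is, and also costs $M$. The total is at least $m-1+2M$.
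- Suppose that all objects are at home. From each object to its successor, the label changes by an amount congruent to 1 modulo $2M$. These changes sum to zero, so one of them is at most $-(2M-1)$, and its edge costs $M$. The total is at least $(2M-1)+M\ge m+2M-1$.

Finally, $m\le M$ gives $m+2M-1\ge m+(2M-1)m/M=\lambda m$, which is $\lambda$ for each witness. ■

**Theorem 4.3** *For every $M\ge1$ and $\beta<(12M-4)/(5M-1)$, the construction with $n$ and $K$ large enough is a $(\gamma,\beta)$-gap instance for every $\gamma$.*

**Proof:** We have $A(x)=0$. As $n,K\to\infty$, the ratio of the bounds in Lemmas 4.2 and 4.1 tends to
$$\frac{2\lambda}{1+\lambda/2}=\frac{12M-4}{5M-1}.\qquad■$$

## 5 From gaps to hardness

The reduction in this section follows Manokaran et al. [17]. We include a proof because we must keep track of the two kinds of cost separately.

A *unique game* is a bipartite graph with sides $U$ and $V$, regular on the side $U$, with a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ on each edge. An assignment $\sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The *value* of the game is the largest fraction of edges that can be satisfied. The Unique Games Conjecture [10, 11] says that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

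Let $\mu$ be a distribution with finite support $\Omega$, and let $h:\Omega^R\to[0,1]$. Draw $y\sim\mu^R$, and obtain $\tilde y$ by resampling each coordinate independently with probability $\theta$. We use the standard low-degree influences $\mathrm{Inf}_r^{\le k}(h)$ of [18]. They are convex in $h$, lie in $[0,1]$, and sum over $r$ to at most $k$.

**Theorem 5.1 (Mossel, O'Donnell and Oleszkiewicz [18, Theorem 4.4])** *For every $\mu$, $\theta\in(0,1)$ and $\xi>0$ there are $k$ and $\zeta>0$, independent of $R$, such that if $\mathrm{Inf}_r^{\le k}(h)\le\zeta$ for all $r$, then*
$$\mathbf E[h(y)h(\tilde y)]\le\Pr[Z\le t,\ Z'\le t]+\xi.$$
*Here $Z,Z'$ are standard Gaussians with correlation $1-\theta$, and $\Pr[Z\le t]=\mathbf E\,h$.*

For $t$ in a bounded range, $Z$ lies in $[t-\sqrt\theta,t]$ with probability at least a constant times $\sqrt\theta$. Given this, $Z'>t$ with at least constant probability. So, taking $\xi=\theta$, a function as in the theorem with $1/l\le\mathbf E\,h\le1-\epsilon$ satisfies
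$$\mathbf E[h(y)(1-h(\tilde y))]\ge c_0\sqrt\theta-\theta,\tag{5.1}$$
where $c_0>0$ depends only on $l$ and $\epsilon$.

**Theorem 5.2** *Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, and let $\gamma,\beta\ge1$. If there is a $(\gamma,\beta)$-gap instance with parameters $l$ and $M$, then no polynomial-time algorithm has a $(\gamma,\beta)$-guarantee for these fixed $l$ and $M$. In particular, for every $M\ge1$, no polynomial-time algorithm has a $(1,\beta)$-guarantee with $\beta<3-1/(2M-1)$, or an approximation ratio below $(12M-4)/(5M-1)$.*

**Proof:** Let the gap instance have objects $P$, fractional labeling $x$, and optimum $Q^*$. For each edge $e=\{p,q\}$, fix a rational optimal coupling $x_e$ of $x_p$ and $x_q$. Choose a small $\epsilon>0$ such that
$$\gamma A(x)+\beta(S(x)+\epsilon)<(1-3\epsilon)Q^*.\tag{5.2}$$
Next choose $\theta>0$, with $\theta^{1/4}$ rational, so small that
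$$\theta^{-3/4}(c_0\sqrt\theta-\theta)\ge Q^*\qquad\text{and}\qquad3|P|M\theta^{1/4}\le\epsilon.$$
Take $k$ and $\zeta$ from Theorem 5.1 with $\xi=\theta$, valid for all the distributions $x_p$. Finally choose a positive $\delta<\min\{\theta,\ \epsilon\zeta^2/(4k|P|l)\}$.

*The instance.* Given a unique game, create an object $(p,v,y)$ for each $p\in P$, $v\in V$ and $y\in\mathrm{supp}(x_p)^R$. For a labeling $F$ of these objects, write $F_{uv}(p,y)=F(p,v,y^{uv})$, where $y^{uv}_{\pi_{uv}(r)}=y_r$. Pick $u\in U$ uniformly, and two independent uniform neighbors $v,v'$ of $u$. The costs and weights are defined by
$$A(F)=\sum_p\mathbf E\,c\big(p,F_{uv}(p,y)\big),$$
$$S(F)=\sum_{e=\{p,q\}}w_e\,\mathbf E\,d\big(F_{uv}(p,y),F_{uv}(q,y')\big)+\theta^{-3/4}\sum_p\mathbf E\,d\big(F_{uv}(p,y),F_{uv'}(p,\tilde y)\big).$$
Here $y\sim x_p^R$ in the terms for $p$, and $(y,y')\sim x_e^R$ in the term for $e$. Expanding the expectations gives an instance of polynomial size, with the same labels and metric.

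*Games of value at least $1-\delta$.* Let $\sigma$ be an optimal assignment, and set $F(p,v,y)=y_{\sigma(v)}$. Then $A(F)=A(x)$, and the first sum in $S(F)$ equals $S(x)$. In the second sum, the two labels agree unless $uv$ or $uv'$ is unsatisfied or coordinate $\sigma(u)$ is resampled. Hence
$$S(F)\le S(x)+\theta^{-3/4}|P|M(2\delta+\theta)\le S(x)+\epsilon.$$

*Games of value at most $\delta$.* Fix any labeling $F$, and let $h_{u,p,i}(y)=\Pr_v[F_{uv}(p,y)=i]$. Call $u$ *influential* if $\mathrm{Inf}^{\le k}_r(h_{u,p,i})>\zeta$ for some $p,i,r$, and in that case set $\sigma(u)=r$.

For each $v$, list the coordinates whose low-degree influence is at least $\zeta/2$ in one of the indicator functions $\mathbf 1[F(p,v,\cdot)=i]$. The list has at most $2k|P|l/\zeta$ entries. Let $\sigma(v)$ be a random entry, and assign the remaining vertices arbitrarily. By convexity, at least a $\zeta/2$ fraction of the neighbors $v$ of an influential $u$ have $\pi_{uv}(\sigma(u))$ on their lists. If an $\epsilon$ fraction of $U$ were influential, $\sigma$ would satisfy an expected fraction at least $\epsilon\zeta^2/(4k|P|l)>\delta$ of the edges. So less than an $\epsilon$ fraction is influential.

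Now condition on a vertex $u$ that is not influential. For each $p$, let $f(p)$ be a label $i$ maximizing $\mathbf E\,h_{u,p,i}$. This maximum is at least $1/l$. There are two cases.

- The maximum is at most $1-\epsilon$ for some $p$. By (5.1), the labels $F_{uv}(p,y)$ and $F_{uv'}(p,\tilde y)$ then differ with probability at least $c_0\sqrt\theta-\theta$. The conditional cost is at least $Q^*$, by the choice of $\theta$.
- Otherwise $F_{uv}(p,y)=f(p)$ with probability at least $1-\epsilon$ for every $p$. The conditional cost is then at least $(1-2\epsilon)Q(f)\ge(1-2\epsilon)Q^*$.

Averaging over $u$ gives $Q(F)\ge(1-3\epsilon)Q^*$. By (5.2), an algorithm with a $(\gamma,\beta)$-guarantee would distinguish the two kinds of game. The last sentence of the theorem follows from Theorems 3.5 and 4.3. ■

The same reduction applies to the constrained form of the problem, in which we minimize $S(f)$ subject to a budget on $A(f)$. Take the gap instance of Theorem 3.5 and set the budget to $A(x)$. Under the same assumptions, this problem has no $\beta$-approximation for any $\beta<3-1/(2M-1)$, even if the budget may be exceeded by a factor $\gamma>1$ that depends on $\beta$ and $M$.
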